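# Semi-supervised Learning on Manifolds from an Optimal Number of Unlabeled Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Globerson, Livni and Shalev-Shwartz (2017) showed that algebraic sets can be learned from arbitrarily fewer labels when the marginal distribution is known exactly. We obtain this benefit from a finite unlabeled sample, and determine how large the sample must be. Assign to an irreducible set of dimension $r$ and degree $d$ the complexity $\binom{r+d+1}{r+1}-1$. If the marginal has $k$ components of complexity at most $N$, the minimax error with $\ell$ labeled and $u$ unlabeled points is of order $\min\{1,\,k/\ell+kN/(\ell+u)\}$, in every ambient dimension. We also find the leading constant: for large $N$ and small error, labeling a $1/N$ fraction of the sample is asymptotically as good as labeling all of it. The optimal learner has no parameters. For a fixed number of components of a common fixed dimension, a polynomial time variant attains the optimal order.

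## 1. Introduction

Manifold methods for semi-supervised learning (SSL) divide the work between two kinds of data. Unlabeled points should reveal the manifolds that carry the distribution, and a few labels should then classify them.

Globerson et al. (2017) justified this picture for the class of algebraic sets, with no assumption tying the target to the marginal. Their main theorem concerns marginals with two irreducible components. A learner that is given the marginal needs fewer than $\frac2\epsilon\log\frac2\delta$ labels, while every supervised learner needs arbitrarily many on some such marginal.

That theorem does not say what it costs to find the manifolds, and the cost cannot be ignored. As Göpfert et al. (2019) observe, a supervised learner can simulate an SSL learner by discarding labels. The total sample size of an SSL learner is therefore at least the supervised sample complexity. The best possible outcome is that the two are equal, so that each label saved costs a single unlabeled point.

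We prove that algebraic sets achieve this outcome. For two components of complexity at most $N$, the optimal supervised learner needs $(1+o(1))N/\epsilon$ labeled points as $N\to\infty$ and $\epsilon\to0$. Our learner also uses $(1+o(1))N/\epsilon$ points, of which only $\lceil\frac1\epsilon\ln\frac2\delta\rceil$ are labeled. More generally, we determine the minimax error up to a universal constant for every number of components and every pair of sample sizes.

The learner forms algebraic sets from subsets of the sample, and keeps those that contain no negative example. The main technical work is in the lower bound. We construct a random manifold that stays hidden in a background distribution until almost $N$ of its points have been seen, with estimates that are uniform in its degree and dimension.

## 2. Related Work

Ben-David et al. (2008) asked whether knowing the marginal can save more than a constant factor in labels. Darnstädt et al. (2013) showed that it can, and Golovnev et al. (2019) obtained a factor linear in the VC dimension for projections on the Boolean cube. The work closest to ours is Globerson et al. (2017), whose supervised lower bound grows as the square root of the number of parameters of the manifold. We use their hypothesis class, and their idea of exchanging a random manifold for random points by a change of variables. All these separations are stated for a learner that is given the marginal.

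Göpfert et al. (2019) proved that an unlabeled sample whose size depends only on the number of labels cannot make an unlearnable family learnable. A finite sample version of the theorem of Globerson et al. must therefore involve the complexity of the components. Dughmi and Pour (2026a,b) study learners that compete with every guarantee certifiable from unlabeled data, and give one whose unlabeled sample is quadratic in the labeled one. These general results do not determine the error attainable for a given geometric class.

Breiding et al. (2018) and Lerario et al. (2025) study the unsupervised problems of learning and testing a variety from samples. Our upper bounds use several known ideas:

- Each candidate set is an output of the closure algorithm (Helmbold et al., 1990).
- Running a learner on all labelings of an unlabeled sample is a device used by Hopkins et al. (2022).
- Generic projection to dimension $r+1$ is used for subspace clustering by Vidal et al. (2005).
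- Separating mixed data by interpolating and then factoring is due to Ar et al. (1998); see also Sudan (1997). We extract a factor from a local expansion, as in Kaltofen (1985).

## 3. Problem setup

The domain is $\mathbb R^n$. An algebraic set is the common zero set of a family of real polynomials. The class $\mathcal H_{\rm alg}$ consists of the functions $h_U$ that equal $1$ on an algebraic set $U$ and $-1$ elsewhere. We never restrict the degree of the target.

**Definition 1 (Minimax error)** *A learner receives $m=\ell+u$ independent points from a distribution $P$, with the labels of the first $\ell$ under a target $h$. It returns a classifier, whose error is the $P$-measure of its disagreement with $h$. For a family $\mathcal P$ of marginals, let*
$$R(\ell,u;\mathcal P)=\inf_{\text{learners}}\ \sup_{P\in\mathcal P,\ h\in\mathcal H_{\rm alg}}\mathbb E[\mathrm{err}].$$
*A learner is supervised if $u=0$.*

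Learners may be randomized and improper, and their predictions are assumed jointly measurable. They are not given $P$ unless we say so.

### 3.1. The Components of a Distribution

A nonempty algebraic set is irreducible if it is not the union of two smaller ones. Its dimension and degree are those of its Zariski closure in $\mathbb C^n$.

**Definition 2** *A distribution $\mu$ is irreducible, with support $V$, if $V$ is an irreducible algebraic set, $\mu(V)=1$, and $\mu(U)=0$ for every algebraic set $U$ that does not contain $V$.*

Every distribution on $\mathbb R^n$ is a finite or countable mixture $P=\sum_iw_i\mu_i$ of irreducible distributions with distinct supports $V_i$ (Lemma 13). We call these its *components*. They may intersect, and one may contain another. The class $\mathcal P_k$ of Globerson et al. is the class of distributions with at most $k$ components.

**Definition 3** *Let $N(r,d)=\binom{r+d+1}{r+1}-1$. Put $N(V)=N(\dim V,\deg V)$ for irreducible $V\ne\mathbb R^n$, and $N(\mathbb R^n)=0$.*

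- *$\mathcal P_{k,N}$ consists of the distributions with at most $k$ components, each with $N(V_i)\le N$.*
- *$\mathcal M_{k,r,d}$ consists of the distributions with at most $k$ components, each of dimension $r$ and degree at most $d$.*

Thus $\mathcal P_k=\bigcup_N\mathcal P_{k,N}$ and $\mathcal M_{k,r,d}\subseteq\mathcal P_{k,N(r,d)}$.

### 3.2. Main Results

In both theorems $1\le r<n$, $d\ge2$ and $N=N(r,d)$.

**Theorem 4** *Let $k\ge2$ and $m=\ell+u$.*

1. *For a universal constant $C$ and all $\ell,u\ge0$,*
$$\frac1C\min\Big\{1,\ \frac{k}{\ell+1}+\frac{kN}{m+1}\Big\}\ \le\ R(\ell,u;\mathcal P_{k,N})\ \le\ \frac{k}{\ell+1}+\frac{kN}{m+1}.$$
*The same bounds hold for $\mathcal M_{k,r,d}$ when $k\ge3$.*

2. *Along any sequence of parameters with $N\to\infty$, $m/(kN)\to\infty$ and $\ell\ge m/N$,*
$$R(\ell,u;\mathcal P_{k,N})=(1+o(1))\,\frac{(k-1)N}{m}.$$

*All the upper bounds are attained by one proper learner $B$, which is not given $k$, $r$, $d$ or $N$.*

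Part 2 includes the supervised case $\ell=m$. So all but a $1/N$ fraction of the labels can be erased at no first order cost. By Part 1, this fraction is optimal up to a constant. The next theorem is the high probability form for two components.

**Theorem 5** *For all $\delta,\eta\in(0,1)$ there are $N_0$ and $\epsilon_0>0$, depending on nothing else, such that the following hold for $N\ge N_0$ and $0<\epsilon<1/2$.*

1. *If $\ell\ge\frac1\epsilon\ln\frac2\delta$ and $\ell+u\ge(1+\eta)N/\epsilon$, then for all $P\in\mathcal P_{2,N}$ and $h\in\mathcal H_{\rm alg}$, the error of $B$ is at most $\epsilon$ with probability at least $1-\delta$.*

2. *For every supervised learner there are an atomless $P\in\mathcal P_{2,N}$ and an $h\in\mathcal H_{\rm alg}$ such that, at each sample size $m\le(1-\eta)N/(2\epsilon)$, its error exceeds $\epsilon$ with probability at least $1-\delta$.*

3. *If $\epsilon\le\epsilon_0$, then for every supervised learner and every $m\le(1-\eta)N/\epsilon$, there are such $P$ and $h$ on which its error at sample size $m$ exceeds $\epsilon$ with probability at least $1-\delta$.*

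The main theorem of Globerson et al. compares SSL at accuracy $\epsilon$ with supervised learning at accuracy $2\epsilon$. In the nontrivial range $2\epsilon<1/2$ it follows from Parts 1 and 2 by letting $d$ grow, since a learner that knows $P$ can draw its own unlabeled points. Appendix C gives the agnostic version of Theorem 4(1).

## 4. Upper Bound for the Semi-supervised Learner

An algebraic set contains either all of a component or a null part of it. One negative example from a component therefore excludes every algebraic set that would err on that component. This lets the learner propose many sets at no cost in labels, and it only needs each positive component to be among its proposals.

**Definition 6 (The learner $B$)** *Draw an $n\times n$ matrix $\Gamma$ of independent standard Gaussians. For $0\le r<n$, let $\pi_r:\mathbb R^n\to\mathbb R^{r+1}$ be given by its first $r+1$ rows. For $1\le d\le m$ and $I\subseteq[m]$, let $W(r,d,I)$ be the common zero set of all polynomials $f\circ\pi_r$ with $\deg f\le d$ that vanish at the sample points $x_i$, $i\in I$.*

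*The candidates are these sets and $\mathbb R^n$. The learner predicts $+1$ exactly on the union of the candidates that contain no negative example.*

There are finitely many candidates, so the output lies in $\mathcal H_{\rm alg}$.

**Lemma 7** *Let $\mu$ be irreducible with support $V$.*

*(a) Let $\mathcal F$ be a linear space of polynomials whose restrictions to $V$ form a space of dimension at most $j$. Almost surely, every member of $\mathcal F$ that vanishes at $j$ independent draws from $\mu$ vanishes on $V$.*

*(b) Suppose that $V\ne\mathbb R^n$ has dimension $r$ and degree $d$, and that $I$ indexes $N(V)$ independent draws from $\mu$. Let $z\notin V$ be independent of $\Gamma$. Almost surely, $W(r,d,I)$ contains $V$ and omits $z$.*

**Proof** (a) Consider the restrictions that vanish at the points drawn so far. If one of them is nonzero, it is almost surely nonzero at the next point. So the dimension of this space drops at each step until it reaches zero.

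(b) By Lemma 14, almost surely there is an $f$ of degree at most $d$ such that $f\circ\pi_r$ vanishes on $V$ but not at $z$. Hence $z\notin W(r,d,I)$. Polynomials of degree at most $d$ in $r+1$ variables form a space of dimension $N(V)+1$, and $f$ restricts to zero. Part (a), applied conditionally on $\Gamma$, gives $V\subseteq W(r,d,I)$. ∎

The resulting guarantee holds for every marginal.

**Theorem 8** *Let $P=\sum_iw_i\mu_i$ be any distribution and $h_U$ any target. Call component $i$ missed if either $V_i\not\subseteq U$ and it produced no labeled point, or $V_i\subseteq U$ and it produced fewer than $N(V_i)$ points in total. Almost surely, the error of $B$ is at most the total weight of the missed components. In particular,*
$$\mathbb E[\mathrm{err}]\le\sum_{V_i\not\subseteq U}w_i(1-w_i)^\ell+\sum_{V_i\subseteq U}w_i\,\mathbb P\big[\mathrm{Bin}(m,w_i)<N(V_i)\big].\tag{1}$$

**Proof** Condition on the component that produced each point, and suppose that $i$ is not missed.

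If $V_i\not\subseteq U$, then $\mu_i(U)=0$, so almost surely there is a negative example in $V_i$. No accepted candidate contains $V_i$, and hence their union is $\mu_i$-null.

If $V_i\subseteq U$, all negative examples lie outside $V_i$. By Lemma 7(b), some candidate contains $V_i$ and omits all of them. When $V_i=\mathbb R^n$, the candidate $\mathbb R^n$ does so.

In both cases $B$ is correct $\mu_i$-almost everywhere. ∎

**Proof of the upper bounds in Theorems 4 and 5** For every $w$ and $N$,
$$w\,\mathbb P[\mathrm{Bin}(m,w)<N]=\sum_{j=1}^{N}\frac{j}{m+1}\,\mathbb P[\mathrm{Bin}(m+1,w)=j]\le\frac N{m+1}.\tag{2}$$
As a special case, $w(1-w)^\ell\le1/(\ell+1)$. Summing in (1) gives the upper bound in Theorem 4(1).

In Theorem 4(2), each component contributes at most $N/m$, since $\ell\ge m/N$. The heaviest has weight $w\ge1/k$, so $x=mw/N\to\infty$. By the Chernoff bound, its contribution is eventually at most
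$$w\max\{e^{-w\ell},e^{-mw/8}\}\le\frac Nm\,xe^{-x/8}=o(N/m).$$
At most $k-1$ other components remain.

For Theorem 5(1), an error above $\epsilon$ requires missing a component of weight above $\epsilon$. (If both components are missed, one has weight at least $1/2$.) Such a component is missed with probability at most $e^{-\epsilon\ell}\le\delta/2$ if it is negative. If it is positive, Chebyshev's inequality bounds this probability by $(1+\eta)/(\eta^2N)$, which is at most $\delta/2$ for large $N_0$. ∎

## 5. Lower Bounds

Since labels can be discarded,
$$R(\ell,u;\mathcal P)\ge R(\ell+u,0;\mathcal P).\tag{3}$$
The terms involving $N$ can therefore be proved against supervised learners.

Globerson et al. place one point in each of $N$ balls, and compare this process with independent sampling. The comparison ends when two points fall in the same ball, after about $\sqrt N$ draws. To reach $N/\epsilon$, we sample independently from a random manifold from the outset.

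### 5.1. Perturbed Spheres

We work in a coordinate subspace $\mathbb R^{r+1}\subseteq\mathbb R^n$. A distribution with a density on this subspace is irreducible, and its support has complexity at most $r+2\le N$.

Let $\phi(x)\in\mathbb R^N$ list the nonconstant monomials of degree at most $d$, and put $f_\theta(x)=\langle\theta,\phi(x)\rangle-1$. Let $\Theta$ be an open ball around the parameter of $|x|^2-1$. Take it so small that each $f_\theta$ is negative on $|x|=1/2$, is positive on $|x|=3/2$, and has positive radial derivative for $1/2\le|x|\le3$.

For each direction $\omega\in S^r$ there is then a unique $\rho(\theta,\omega)\in(1/2,3/2)$ with $f_\theta(\rho\omega)=0$, and $\rho$ is analytic. Define
$$M_\theta=\{\rho(\theta,\omega)\,\omega:\ \omega\in S^r\}.$$
Since $S^r$ is connected, a polynomial vanishes either on all of $M_\theta$ or on a null set of directions. So a distribution on $M_\theta$ whose direction has a density is irreducible. Its support $V_\theta$ is the Zariski closure of $M_\theta$. This set has dimension $r$ and lies in $\{f_\theta=0\}$, so its degree is at most $d$.

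### 5.2. Lower Bounds – Main Statements and Proof Sketch

We use two constructions, whose proofs are in Appendix B. Throughout, $G$ is the set on which the learner predicts $+1$.

The first construction places negative points just outside each positive manifold. Draw $\theta_1,\dots,\theta_q$ independently and uniformly from $\Theta$. Let $\mu_i$ be normalized volume on $M_{\theta_i}$, and let $\mu_i'$ be the law of $tX$ for $X\sim\mu_i$. For $0<w\le1/(2q)$, set
$$P=w\sum_{i=1}^q(\mu_i+\mu_i')+(1-2qw)\nu_0,\qquad U=\bigcup_iV_{\theta_i}.\tag{4}$$
There are two variants, each with a parameter $\tau\in(0,1)$.

- *Twins:* $t=1+\tau$, and $\nu_0$ is uniform on the unit sphere. Then $P\in\mathcal M_{2q+1,r,d}$.
- *Shells:* $t$ is independent of $X$ and uniform on $[1,1+\tau]$, and $\nu_0$ is uniform on the unit ball. The $\mu_i'$ and $\nu_0$ merge into one component, so $P\in\mathcal P_{q+1,N}$.

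**Lemma 9** *Let $K_i$ count the sample points drawn from $\mu_i$ or $\mu_i'$, and let $D_i=\mu_i'(G)-\mu_i(G)$. For fixed $r,d$ there is a function $\kappa(\tau)$, tending to $0$ with $\tau$, such that for every supervised learner,*
$$\big|\mathbb E[D_i\mid K_i=j]\big|\le\kappa\quad(j\le N-1),\qquad\mathbb E[D_i^2\mid K_i=j]\le\kappa\quad(j\le N-2).$$

The reason is that $N$ points from a random $M_\theta$ have a joint density, so a slight dilation of one point cannot be detected. This construction loses a factor of two, because the negative points also reveal the manifold. In the second construction they reveal nothing.

**Lemma 10** *For each $\eta\in(0,1/2)$ there are $T$ and $N_1$, depending only on $\eta$, such that the following holds when $N\ge N_1$. There are a fixed distribution $\nu$ with a density on $\mathbb R^{r+1}$, and a random distribution $\mu$ on some $M_\theta$ whose direction has a density, such that*
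$$\mathbb E\,\mu(G)\le T\,\mathbb E\,\nu(G)+\eta$$
*for every $j\le(1-\eta)N$ and every set $G$ computed from $j$ draws from $\mu$ and independent randomness.*

The difficulty is to make $T$ independent of $N$. We concentrate $\mu$ near many short arcs, on which the manifold behaves like independent random polynomials of bounded degree. Most arcs receive too few points to determine their polynomial. The overloaded arcs can leak information about the others, and we control this leak by counting dimensions.

Finally, the term involving $\ell$ is unavoidable even when $P$ is known.

**Proposition 11** *For every $P=\sum_iw_i\mu_i$, every $r$, and every learner that is given $P$ and $\ell$ labeled points,*
$$\sup_{h\in\mathcal H_{\rm alg}}\mathbb E[\mathrm{err}]\ge\frac12\sum_{\dim V_i=r}w_i(1-w_i)^\ell .$$

The second sum in (1) tends to zero as $u\to\infty$, uniformly in the target. So on every marginal, the limiting worst case error of $B$ is within a factor $2(n+1)$ of that of the best learner that knows the marginal.

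## 6. A Polynomial Time Algorithm

The learner $B$ examines all subsets of the sample. On $\mathcal M_{k,r,d}$ this search can be replaced by linear algebra. We count exact operations on real numbers at unit cost.

The algorithm is given $r$ and $d$. It draws a Gaussian projection $\pi:\mathbb R^n\to\mathbb R^{r+1}$, and computes a nonzero polynomial $Q$ of least degree that vanishes on all projected sample points. It classifies a point $x$, with $y=\pi x$, as follows.

1. If $Q(y)\ne0$, predict $-1$.
2. Find a nonzero $g$ of least degree, at most $d$, such that for some polynomial $a$, the Taylor expansion of $g-aQ$ at $y$ has no term of degree $\le d^2$.
3. Predict $+1$ if $g$ exists, divides $Q$, and is nonzero at every projected negative example. Otherwise predict $-1$.

**Theorem 12** *For fixed $r$, training and prediction take time polynomial in $n,m,k,d$. For all $P\in\mathcal M_{k,r,d}$ and $h\in\mathcal H_{\rm alg}$,*
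$$\mathbb E[\mathrm{err}]\le\frac k{\ell+1}+\frac{k^{r+2}(N+1)}{m+1}.$$
*For fixed $r$ and fixed $k\ge3$, this attains the minimax order.*

**Proof** Let $f_i$ be the polynomial that Lemma 14 assigns to $V_i$ and $\pi$. The product of the $f_i$ vanishes on the projected sample, so $\deg Q\le kd$. In Step 2 we may take $\deg a\le d^2$, and the condition is linear in $(g,a)$. Finding $Q$, finding $g$ and testing divisibility are thus linear problems of polynomial size.

A positive prediction puts $y$ on a divisor of $Q$ that vanishes at no projected negative example. Up to scaling, $Q$ has finitely many divisors. As in Theorem 8, the algorithm is therefore correct almost everywhere on each negative component that produced a labeled point.

Now suppose that a positive component $V_i$ produced at least
$$H=\binom{kd+r+1}{r+1}\le k^{r+1}(N+1)$$
points. By Lemma 7(a), $Q$ vanishes on $\pi V_i$, so $Q=f_iQ_1$. Minimality of $Q$ gives $f_i\nmid Q_1$. Choose a variable $t$ with $\partial_tf_i\not\equiv0$. For $\mu_i$-almost every $x$, both $Q_1$ and $\partial_tf_i$ are nonzero at $y$, because neither is a multiple of $f_i$.

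At such a point, $f_i$ satisfies the condition in Step 2: take $a$ to be the Taylor polynomial of $1/Q_1$ of degree $d^2$. Conversely, suppose that $g$ satisfies it and $\deg g\le d$. Near $y=(s_0,t_0)$, the set $\{f_i=0\}$ is an analytic graph over the other variables $s$. On this graph $Q=0$, so $g=O(|s-s_0|^{d^2+1})$.

If $f_i\nmid g$, the resultant of $f_i$ and $g$ in $t$ is a nonzero polynomial in $s$, of degree at most $d^2$, that lies in the ideal $(f_i,g)$. (If $g$ does not involve $t$, use $g$ itself.) Evaluating on the graph shows that this polynomial is $O(|s-s_0|^{d^2+1})$, which is impossible.

So Step 2 returns a scalar multiple of $f_i$. By Lemma 14, this almost surely passes Step 3. The error bound follows from (2), with $H$ in place of $N$. ∎

## 7. Discussion

Theorem 4 splits the cost of learning algebraic sets into two parts. Locating the components takes on the order of $kN/\epsilon$ points, whether or not they are labeled. Classifying them takes on the order of $k/\epsilon$ labels, whatever their geometry. Neither cost depends on the ambient dimension or on the degree of the target.

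Three questions remain open. As in the theorem of Globerson et al., points must lie exactly on their components. A version with feature noise would need further assumptions, since our hard instances have components that are extremely close together. We also do not know whether a polynomial time learner can avoid the extra factor $k^{r+1}$ in Theorem 12. Finally, for $\epsilon_0<\epsilon<1/2$ the bounds in Theorem 5 differ by a factor of two.

## References

S. Ar, R. Lipton, R. Rubinfeld, and M. Sudan. Reconstructing algebraic functions from mixed data. *SIAM Journal on Computing*, 28(2), 1998.

S. Ben-David, T. Lu, and D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In *COLT*, 2008.

P. Breiding, S. Kališnik, B. Sturmfels, and M. Weinstein. Learning algebraic varieties from samples. arXiv:1802.09436, 2018.

M. Darnstädt, H. U. Simon, and B. Szörényi. Unlabeled data does provably help. In *STACS*, 2013.

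S. Dughmi and A. F. Pour. Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346, 2026a.

S. Dughmi and A. F. Pour. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026b.

H. Furstenberg. Noncommuting random products. *Transactions of the AMS*, 108, 1963.

A. Globerson, R. Livni, and S. Shalev-Shwartz. Effective semi-supervised learning on manifolds. In *COLT*, 2017.

A. Golovnev, D. Pál, and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. In *ICML*, 2019.

C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, and R. Urner. When can unlabeled data improve the learning rate? In *COLT*, 2019.

J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24, 1983.

D. Helmbold, R. Sloan, and M. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5, 1990.

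M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.

E. Kaltofen. Polynomial-time reductions from multivariate to bi- and univariate integral polynomial factorization. *SIAM Journal on Computing*, 14(2), 1985.

A. Lerario, P. Roos Hoefgeest, M. Scolamiero, and A. Tamai. Testing the variety hypothesis. arXiv:2507.16705, 2025.

M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity*, 13(1), 1997.

R. Vidal, Y. Ma, and S. Sastry. Generalized principal component analysis (GPCA). *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27(12), 2005.

H. Whitney. Elementary structure of real algebraic varieties. *Annals of Mathematics*, 66(3), 1957.

## Appendix A. Preliminaries

We use the following standard facts (Whitney, 1957). Every real algebraic set is a finite union of irreducible ones. If $V$ is irreducible, then its complex Zariski closure $V_{\mathbb C}$ is irreducible, $V_{\mathbb C}\cap\mathbb R^n=V$, and proper algebraic subsets of $V$ have smaller dimension. We also use that the closure of a linear image of a complex variety has no larger degree than the variety (Heintz, 1983).

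### A.1. Decomposing a Distribution

The next proof is a standard induction on dimension, of the kind used for linear subspaces by Furstenberg (1963).

**Lemma 13** *Every Borel probability measure $P$ on $\mathbb R^n$ is a finite or countable mixture of irreducible distributions with distinct supports.*

**Proof** Put $Z_{-1}=\emptyset$. For $j=0,\dots,n$, let $\mathcal C_j$ consist of the irreducible sets $V$ of dimension $j$ with $P(V\setminus Z_{j-1})>0$. Let $Z_j$ be the union of $Z_{j-1}$ and these sets. We show by induction that $\mathcal C_j$ is countable, and that $P(U\setminus Z_j)=0$ for every algebraic $U$ of dimension at most $j$.

Distinct members of $\mathcal C_j$ intersect in dimension below $j$. The sets $V\setminus Z_{j-1}$ are therefore disjoint up to null sets, so there are countably many. The second claim follows by splitting $U$ into irreducible sets.

In particular $P(Z_n)=1$, so $P$ is a mixture of the distributions $P(\,\cdot\mid V\setminus Z_{j-1})$ for $V\in\mathcal C_j$. Each is irreducible, because an algebraic set that does not contain $V$ meets it in dimension below $j$. ∎

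### A.2. Generic Projections

The following fact is classical. We include a proof for real projections.

**Lemma 14** *Let $V\ne\mathbb R^n$ be irreducible, of dimension $r$ and degree $d$, and let $z\in\mathbb R^n\setminus V$. For almost every linear $\pi:\mathbb R^n\to\mathbb R^{r+1}$, the polynomials that vanish on $\pi V$ are the multiples of one irreducible real polynomial $f$, with $\deg f\le d$ and $f(\pi z)\ne0$.*

**Proof** The Zariski closure of $\{t(v-z):t\in\mathbb C,\ v\in V_{\mathbb C}\}$ is a cone of dimension at most $r+1$. Almost every real linear equation lowers the dimension of a cone of positive dimension. So for almost every $\pi$, the complex kernel of $\pi$ meets this cone only at $0$. By compactness, there is $\alpha>0$ such that
$$|\pi v-\pi z|\ge\alpha|v-z|\qquad\text{for all }v\in V_{\mathbb C}.$$
Hence $\pi$ is proper on $V_{\mathbb C}$. Its fibers are compact affine varieties, and so are finite. Its image is thus a closed irreducible hypersurface of degree at most $d$ that omits $\pi z$. This hypersurface is the Zariski closure of the real set $\pi V$, so its defining polynomial can be taken real. ∎

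## Appendix B. Proofs of the Lower Bounds

A generic polynomial in at least two variables is irreducible over $\mathbb C$. Fix $\theta_0\in\Theta$ such that $f_{\theta_0}$ is irreducible and has degree exactly $d$. The only polynomials of degree at most $d$ that vanish on $M_{\theta_0}$ are then the scalar multiples of $f_{\theta_0}$. Since $f_{\theta_0}$ has a nonzero constant term, the coordinates of $\phi$ are linearly independent on $M_{\theta_0}$.

Put $\psi(\omega)=\nabla_\theta\rho(\theta_0,\omega)$. By implicit differentiation, $\psi(\omega)$ is a nonzero multiple of $\phi(\rho(\theta_0,\omega)\omega)$. So the coordinates of $\psi$ are linearly independent analytic functions on $S^r$. It follows that
$$\det\big(\psi(\omega_1),\dots,\psi(\omega_N)\big)\ne0\quad\text{for almost every }(\omega_1,\dots,\omega_N).\tag{5}$$

### B.1. Proof of Lemma 9

We first check the labels in (4). The polynomial $f_{\theta_i}$ is positive $\mu_i'$-almost everywhere, by radial monotonicity. Also, $\mathbb P[f_{\theta_i}(z)=0]=0$ for each fixed $z$. By Fubini's theorem, $U$ is almost surely null for $\nu_0$ and for every $\mu_i'$. Thus a point is positive exactly when it comes from one of the $\mu_i$.

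Let $\theta$ be uniform on $\Theta$, and let $X_1,\dots,X_N$ be independent draws from normalized volume on $M_\theta$. The determinant of $(\nabla_\theta\rho(\theta,\omega_i))_{i\le N}$ is analytic on the connected set $\Theta\times(S^r)^N$, and by (5) it is not identically zero. The map
$$(\theta,\omega_1,\dots,\omega_N)\mapsto\big(\rho(\theta,\omega_i)\,\omega_i\big)_{i\le N}$$
is therefore a local diffeomorphism almost everywhere. Hence $(X_1,\dots,X_N)$ has a density.

Let $\kappa(\tau)$ be the supremum, over $t\in[1,1+\tau]$, of the $L^1$ distance between this density and that of $(X_1,\dots,X_{N-1},tX_N)$. Dilations act continuously on $L^1$, so $\kappa(\tau)\to0$. By exchangeability, dilating one argument changes the expectation of any $[-1,1]$-valued function of at most $N$ of these points by at most $\kappa$.

Now condition on the source of each sample point, the dilation factors, the learner's randomness, and all points not drawn from $\mu_i$ or $\mu_i'$. These are independent of $\theta_i$. If $K_i=j$, then $G$ is a function of $j$ undilated points from $\mu_i$. Let $X,X'$ be fresh points from $\mu_i$, and let $t,t'$ be fresh dilation factors.

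The conditional mean of $D_i$ is $\mathbb E[1_G(tX)-1_G(X)]$, which involves $j+1$ points. The conditional mean of $D_i^2$ is $\mathbb E[F(tX)-F(X)]$, where
$$F(x)=1_G(x)\big(1_G(t'X')-1_G(X')\big).$$
This involves $j+2$ points, and $|F|\le1$. Both bounds follow. ∎

### B.2. Proof of Lemma 10

By the Chernoff bound, there is an integer $b=b(\eta)$ such that every binomial variable $K$ with mean at most $(1-\eta/2)b$ satisfies
$$\mathbb E\big[K\,1_{K\ge b}\big]\le\eta/40.\tag{6}$$
Define
$$N_1=\frac{2b}\eta,\qquad\Delta=\frac\eta{16b},\qquad\gamma=\frac{(\Delta/2)^b}4,\qquad L=4\sqrt{b/\eta},\qquad T=\frac{2L}\gamma .$$
Let $J=\lfloor N/b\rfloor$, and divide the first $Jb$ coordinates of $\mathbb R^N$ into $J$ blocks of size $b$. For $c\in[J]$ and $s\in[0,1]$, let $v(c,s)$ equal $(1,s,\dots,s^{b-1})$ in block $c$ and zero elsewhere. Since $G$ may ignore points, it suffices to treat $j=\lfloor(1-\eta)N\rfloor$.

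**Step 1: Approximating the blocks.** We claim that for each $\zeta\in(0,1)$ there are an invertible matrix $\Lambda$ and a continuous map $\omega(c,s)\in S^r$ such that
$$|\Lambda\psi(\omega(c,s))-v(c,s)|<\zeta\qquad\text{for all }c,s.\tag{7}$$

Choose $N$ directions that satisfy (5). Pass an analytic curve $g:\mathbb R\to S^r$ through them, by polynomial interpolation in stereographic coordinates. The coordinates of $\psi\circ g$ are analytic and linearly independent, so their Wronskian is nonzero somewhere, say at $0$. After a linear change of coordinates they take the form $t^i+O(t^N)$, for $0\le i<N$.

Substitute $t=\alpha x$ and divide coordinate $i$ by $\alpha^i$. As $\alpha\to0$, the result tends to $(1,x,\dots,x^{N-1})$ uniformly on $[0,J+1]$. So every $N$-tuple of polynomials of degree below $N$ is a uniform limit, on this interval, of maps $x\mapsto\Lambda\psi(g(\alpha x))$.

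For $c\in[J]$ and $0\le i<b$, Hermite interpolation gives a polynomial $p_{c,i}$ of degree below $Jb$ with
$$p_{c,i}(c'+y)=1_{c=c'}\,y^i+O(y^b)\qquad\text{for all }c'\in[J].$$
As $\beta\to0$, the vector $\big(\beta^{-i}p_{c,i}(c'+\beta s)\big)_{c,i}$, padded with zeros, tends to $v(c',s)$ uniformly. Choose $\beta$ and then $\alpha$, and put $\omega(c,s)=g(\alpha(c+\beta s))$. This gives (7), and a small perturbation makes $\Lambda$ invertible.

Now draw $(c,s)$ uniformly, and draw $\omega$ uniformly from a cap around $\omega(c,s)$ so small that (7) persists. The law $\lambda$ of $\omega$ has a density. The vector $a=\Lambda\psi(\omega)$ satisfies $|a-v(c,s)|<\zeta$ and $|a|\le2\sqrt b$.

**Step 2: A new vector is usually far from the old ones.** We claim that for small enough $\zeta$, independent copies $a_1,\dots,a_{j+1}$ of $a$ satisfy
$$\mathbb P\big[\mathrm{dist}(a_{j+1},\mathrm{span}(a_1,\dots,a_j))<\gamma\big]\le\eta/3.\tag{8}$$

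Draw one independent test vector $a^c$ from each block $c$, with parameter $s^c$. Say that $c$ *fails* if $a^c$ is at distance less than $\gamma$ from the span. The probability in (8) is the expected fraction of failing blocks.

Call a block *full* if it produced at least $b$ of $a_1,\dots,a_j$, and let $F$ count the vectors from full blocks. The count in a given block is binomial. Since $N\ge N_1$, its mean is
$$\frac jJ\le\frac{(1-\eta)b}{1-b/N}\le(1-\eta/2)b.$$
So (6) gives $\mathbb EF\le\eta J/40$. There are at most $F$ full blocks.

Call a block *good* if it is not full and $s^c$ is at distance at least $\Delta$ from all sample parameters $s_i$ in that block. A block is neither full nor good with probability at most $2b\Delta=\eta/8$.

Fix all the parameters $(c_i,s_i)$ and $s^c$. Their law does not depend on $\zeta$, and almost surely they are distinct. Let $Z$ be the span of the sample vectors from blocks that are not full. For good $c$, let $z_c$ be the component of $a^c$ orthogonal to $Z$.

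As $\zeta\to0$, the vectors spanning $Z$ tend to vectors $v(c_i,s_i)$. These limits are linearly independent, by the Vandermonde determinant. So $z_c$ converges, uniformly over the choices within the caps, to a vector supported in block $c$.

To bound the length of this limit, consider the polynomial $\prod_{i:c_i=c}(x-s_i)$. It has degree below $b$. Its coefficient vector, placed in block $c$, has norm at most $2^b$ and is orthogonal to all the $v(c_i,s_i)$. Its inner product with $v(c,s^c)$ has absolute value at least $\Delta^b$. The limit of $z_c$ therefore has length at least $(\Delta/2)^b=4\gamma$.

The limits for different good blocks are orthogonal. So for small $\zeta$ we have $|z_c|\ge2\gamma$, and the unit vectors $\hat z_c=z_c/|z_c|$ have a Gram matrix of norm at most $2$.

Let $\Pi$ be the projection onto the orthogonal complement of $Z$ within $\mathrm{span}(a_1,\dots,a_j)$. Its rank is at most $F$, so
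$$\sum_{c\text{ good}}|\Pi\hat z_c|^2\le2F.$$
Thus all but at most $4F$ good blocks have $|\Pi\hat z_c|^2\le1/2$. For these blocks, the distance from $a^c$ to the span is $|z_c-\Pi z_c|\ge2\gamma/\sqrt2>\gamma$.

By Fatou's lemma, the upper limit as $\zeta\to0$ of the expected fraction of failing blocks is at most $5\,\mathbb EF/J+\eta/8\le\eta/4$. This proves (8). Fix such a $\zeta$, and with it $\Lambda$ and $\lambda$.

**Step 3: Returning to manifolds.** Let $\xi$ be standard Gaussian in $\mathbb R^N$, and let $0<\sigma<1/(2L)$. Set $\theta=\theta_0+\sigma\Lambda^\top\xi$, replacing it by $\theta_0$ if it leaves $\Theta$. Given $\theta$, let $\mu$ be the law of $\rho(\theta,\omega)\omega$ for $\omega\sim\lambda$.

Describe a point $x$ by its direction $\omega$ and its height $y=(|x|-\rho(\theta_0,\omega))/\sigma$. Let $\nu$ be the distribution under which $\omega\sim\lambda$ and $y$ is independent and uniform on $[-L,L]$.

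In the *linear model*, the heights of $j+1$ points are instead $y_i=\langle a_i,\xi\rangle$. We claim that the joint law of the pairs $(\omega_i,y_i)$ tends to the linear model in total variation as $\sigma\to0$.

Since $j+1\le N$, (5) shows that for almost all directions the map $\theta\mapsto(\rho(\theta,\omega_i))_{i\le j+1}$ has surjective derivative at $\theta_0$. Add linear coordinates to make it a diffeomorphism $\Psi$ on a neighborhood of $\theta_0$. The probability that $\theta_0+\sigma\Lambda^\top\xi$ leaves this neighborhood tends to zero. On the remaining event, the change of variables formula shows that the density of $(\Psi(\theta)-\Psi(\theta_0))/\sigma$ converges pointwise to that of $D\Psi(\theta_0)\Lambda^\top\xi$. Scheffé's lemma, followed by dominated convergence over the directions, proves the claim.

Choose $\sigma$ so that the total variation distance is at most $\eta/(3(1+T))$. If some input height corresponds to no point of $\mathbb R^{r+1}$, define $G$ to be empty.

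In the linear model, condition on all the directions and the first $j$ heights. The last height is then Gaussian, and its standard deviation is the distance in (8). When this distance is at least $\gamma$, the conditional density is at most $1/\gamma$. Also, $\mathbb P[|y_{j+1}|>L]\le4b/L^2\le\eta/3$. Since $\omega_{j+1}\sim\lambda$ is independent of $G$, the linear model satisfies
$$\mathbb P[(\omega_{j+1},y_{j+1})\in G]\le\frac{2L}\gamma\,\mathbb E\,\nu(G)+\frac{2\eta}3.$$
The variable $1_G(\omega_{j+1},y_{j+1})-T\nu(G)$ takes values in $[-T,1]$. Passing to the true model therefore changes its expectation by at most $\eta/3$. In the true model this expectation is $\mathbb E\mu(G)-T\,\mathbb E\nu(G)$. ∎

### B.3. Proof of Proposition 11

Fix $\eta>0$ and a finite set $I$ of components of dimension $r$. Put into the target finitely many components of lower dimension, so that the remaining ones of lower dimension have total weight at most $\eta$. Add each $V_i$, $i\in I$, according to an independent fair coin. The target is an algebraic set, and coin $i$ gives the label of $\mu_i$-almost every point.

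With probability at least $(1-w_i)^\ell-\ell\eta$, no labeled point comes from component $i$ or from the remaining components of lower dimension. Every other component of dimension at least $r$ gives $V_i$ measure zero. On this event the data are therefore independent of coin $i$, and the expected error on component $i$ is $w_i/2$. Sum over $I$, let $\eta\to0$, and take the supremum over $I$. ∎

### B.4. Proof of the Main Results

**Theorem 4(1).** Take distributions with densities on $k$ parallel $r$-planes. Give $k-1$ of them weight $w=\min\{1/k,\,1/(\ell+1)\}$ each, and give the rest of the mass to the last. This marginal lies in $\mathcal M_{k,r,d}$, and Proposition 11 gives $R\ge(k-1)w/(2e)$.

For the other term, use (3) and the construction (4). Its error satisfies
$$\mathrm{err}\ge w\sum_i\big(1-\mu_i(G)+\mu_i'(G)\big)=w\sum_i(1+D_i),\tag{9}$$
and each summand is nonnegative. Take $w=\min\{1/(2q),\,N/(4(m+1))\}$. Since $K_i\sim\mathrm{Bin}(m,2w)$, Markov's inequality gives $\mathbb P[K_i<N]\ge1/2$. By Lemma 9, $\mathbb E[\mathrm{err}]\ge qw(1-\kappa)/2$. Letting $\tau\to0$ gives
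$$R\ge\min\Big\{\frac14,\ \frac{qN}{8(m+1)}\Big\}.$$
For $\mathcal P_{k,N}$ use shells with $q=k-1$. For $\mathcal M_{k,r,d}$ use twins with $q=\lfloor(k-1)/2\rfloor$. In both cases $q\ge k/4$. Averaging the two lower bounds proves the claim.

**Theorem 4(2).** By (3) it suffices to treat supervised learners. Fix $\eta\in(0,1/2)$, and let $q=k-1$ and $w=(1-2\eta)N/m$. Since $m/(kN)\to\infty$, eventually $qw(1+T)\le1$. Take independent copies $\mu_1,\dots,\mu_q$ from Lemma 10, and set
$$P=w\sum_i\mu_i+(1-qw)\nu\ \in\ \mathcal P_{k,N}.$$
The target is the union of the supports of the $\mu_i$, which is $\nu$-null. Thus
$$\mathrm{err}=w\sum_i\big(1-\mu_i(G)\big)+(1-qw)\,\nu(G).\tag{10}$$

Let $K_i\sim\mathrm{Bin}(m,w)$ count the points from $\mu_i$. Given the sources of all the points, the other data are independent of $\mu_i$ and of the points drawn from it. Lemma 10 and Chebyshev's inequality give
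$$\mathbb E\mu_i(G)\le T\,\mathbb E\nu(G)+\eta+\mathbb P[K_i>(1-\eta)N]\le T\,\mathbb E\nu(G)+\eta+\frac1{\eta^2N}.$$
Substitute this in (10). The coefficient of $\mathbb E\nu(G)$ is $1-qw(1+T)\ge0$, so
$$\mathbb E[\mathrm{err}]\ge(1-2\eta)\Big(1-\eta-\frac1{\eta^2N}\Big)\frac{(k-1)N}m.$$
Take the limit along the sequence, and then let $\eta\to0$.

**Theorem 5(2).** Use shells with $q=1$ and $w=\min\{(1+\eta)\epsilon,\,1/2\}>\epsilon$. For each $m$ in the stated range, $\mathbb EK_1\le(1-\eta^2)N$. So for large $N_0$ and every $\theta_1$,
$$\mathbb P[K_1\ge N-1]\le\frac N{(\eta^2N-1)^2}\le\frac\delta2.$$
By (9), $\mathrm{err}\le\epsilon$ implies $|D_1|\ge1-\epsilon/w$. By Lemma 9, on average over $\theta_1$,
$$\mathbb P[\mathrm{err}\le\epsilon,\ K_1\le N-2]\le\frac{\kappa(\tau)}{(1-\epsilon/w)^2}.$$
Choose $\tau$ so that the sum of these bounds over the finitely many $m$ is below $\delta/2$. Some value of $\theta_1$ then works for all $m$ at once.

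**Theorem 5(3).** Apply Lemma 10 with $\eta'=\delta\eta^2/8$ in place of $\eta$, and put $\epsilon_0=\min\{1/4,\,\eta'/(2T)\}$. Use the construction in (10) with $q=1$ and $w=(1+\eta)\epsilon$. Then $\mathbb EK_1\le(1-\eta^2)N$, so for large $N_0$,
$$\mathbb P[K_1>(1-\eta')N]\le\frac4{\eta^4N}\le\frac\delta2.$$
If $\mathrm{err}\le\epsilon$, then $\nu(G)\le2\epsilon$ and $\mu_1(G)\ge\eta/2$. Apply Lemma 10 to the set that equals $G$ when $\nu(G)\le2\epsilon$ and is empty otherwise. Markov's inequality gives
$$\mathbb P[\mathrm{err}\le\epsilon,\ K_1\le(1-\eta')N]\le\frac2\eta\,(2T\epsilon+\eta')\le\frac\delta2.$$
So for some realization of $\mu_1$, the learner succeeds with probability at most $\delta$. ∎

## Appendix C. The Agnostic Case

Now allow any conditional distribution of the labels. Measure the excess of the expected error over the infimum of the errors in $\mathcal H_{\rm alg}$.

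**Theorem 15** *On $\mathcal P_{k,N}$ with $k\ge2$, and on $\mathcal M_{k,r,d}$ with $k\ge3$, the minimax excess error is, up to universal constants,*
$$\min\Big\{1,\ \sqrt{\frac k{\ell+1}}+\frac{kN}{\ell+u+1}\Big\}.$$

**Proof** For the upper bound we may assume $\ell\ge1$. Reserve $\ell'=\lceil\ell/2\rceil$ labeled points, and build the candidates of Definition 6 from the other $m'$ points. Then $m'+1\ge(m+1)/2$. Partition $\mathbb R^n$ into cells according to membership in the candidates. In each cell, predict the majority of the reserved labels, breaking ties by $-1$.

Each $\mu_i$ is concentrated on one cell. Up to null sets, the rule is therefore empirical risk minimization over at most $2^k$ classifiers. By Hoeffding's inequality, its expected excess over the best of them is $O(\sqrt{k/\ell'})$.

Call component $i$ *recovered* if it produced at least $N(V_i)$ of the $m'$ points. Two distinct recovered components can be named so that $V_j\not\subseteq V_i$. Fix $z\in V_j\setminus V_i$. By Lemma 7(b), almost surely some candidate contains $V_i$ and omits $z$. This candidate is $\mu_j$-null, so the two components occupy different cells.

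Every $h\in\mathcal H_{\rm alg}$ is almost surely constant on each component. It therefore agrees, on the recovered components, with a classifier that is constant on cells. By (2), the other components have expected total weight at most $2kN/(m+1)$. This proves the upper bound.

The lower bound involving $N$ follows from Theorem 4. For the other term we use Assouad's argument. Fix a marginal with equal weights on $k$ parallel $r$-planes. Give each plane an independent random sign, and let its labels agree with that sign with probability $(1+\beta)/2$, where
$$\beta=\tfrac14\min\big\{1,\sqrt{k/(\ell+1)}\big\}.$$
The Bayes classifier lies in $\mathcal H_{\rm alg}$. The laws of the data under two sign vectors that differ in one place have Kullback–Leibler divergence $\frac\ell k\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac16$. By Pinsker's inequality, their total variation distance is below $1/2$. On each plane, any learner therefore disagrees with the Bayes classifier with average probability at least $1/4$, and its excess error is at least $\beta/4$. ∎
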